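# Mostly Unstable: A Sharp Threshold for Random Graphs in the Affiliation Network Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the affiliation network game of Borgs, Chayes, Ding and Lucier, an event with $\ell$ guests costs its host $b+c\ell$, and two agents who meet at rate at least $1$ form a link worth $a$ to each. When $\gamma=a/c<1$, equilibrium networks are known to exhibit triadic closure. A dense random graph also has many triangles, so we ask whether it can be an equilibrium.

For all fixed $0<\gamma<1$ and $b>0$ we find a sharp threshold, which does not depend on $b$. Let
$$\kappa_\gamma=\frac{\sqrt\gamma}{\gamma+(1-\gamma)\log(1-\gamma)}.$$
For fixed $\varepsilon>0$, with high probability $G(n,p)$ is not an equilibrium network if $n^{-3/2}\ll p\le 1-(\kappa_\gamma+\varepsilon)\log n/\sqrt n$, and is one if $p\ge 1-(\kappa_\gamma-\varepsilon)\log n/\sqrt n$. For fixed $0<p<1$, with high probability it differs from every equilibrium network in $\Omega(n^2)$ pairs. In contrast, when $b=0$ almost every graph is an equilibrium network.

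## 1 Introduction

A strategic model of network formation is informative to the extent that it rules networks out. Many early models rule out nearly everything, leaving only stars, trees or cliques. Borgs, Chayes, Ding and Lucier [4] proposed a much more permissive model. Their agents pay for social events, and links form between those who meet often enough, whoever the host is. A graph that arises in a Nash equilibrium is called *supportable*.

They showed that supportable networks can have a wide range of degree sequences, and that they exhibit triadic closure when the benefit-to-cost ratio $\gamma$ is below $1$. Their general restrictions are local. For instance, each agent has at most one link that lies in no triangle, and a connected supportable network of average degree $\bar d$ has clustering coefficient at least $1/(2\bar d)$. Once $p\gg\sqrt{\log n/n}$, the Erdős–Rényi graph $G(n,p)$ satisfies both restrictions with room to spare.

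This raises the question of whether the model can tell a social network from noise. When is a random graph supportable?

**Results.** Fix $0<\gamma<1$ and a fixed cost $b>0$ per event, and put
$$I(\theta)=1-\theta+\theta\log\theta,\qquad \kappa_\gamma=\frac{\sqrt\gamma}{I(1-\gamma)}.$$
We prove that for every fixed $\varepsilon>0$,
$$
\mathbb P\big(G(n,p)\text{ is supportable}\big)\to
\begin{cases}
0&\text{if } n^{-3/2}\ll p\le 1-(\kappa_\gamma+\varepsilon)\dfrac{\log n}{\sqrt n},\\[3mm]
1&\text{if } p\ge 1-(\kappa_\gamma-\varepsilon)\dfrac{\log n}{\sqrt n}
\end{cases}
$$
(Theorems 4.1 and 5.1). For $p\ll n^{-3/2}$ the edges typically form a matching.

The obstruction is global. A positive fixed cost, however small, makes each host consolidate her events, so that the total rate of all events is at most $\gamma n$. A dense network therefore needs large events, and these must favor linked pairs over unlinked ones. It follows that a supportable network of density bounded away from $0$ and $1$ contains a community of $\Omega(\sqrt n)$ agents that is denser than the whole by a constant factor (Theorem 4.3 and Remark 4.2). Iterating this, we show that for fixed $0<p<1$ the random graph is typically $\Omega(n^2)$ edits away from every supportable network (Theorem 4.5). The fixed cost is essential: with $b=0$, almost every graph is supportable (Fact 3.4).

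The constant has a simple informal explanation. To bring a typical pair together at rate $1$, events need about $s=\sqrt{n/\gamma}$ guests. Unlinked agents can meet at rate only about $1-\gamma$ before one of them prefers to pay for the link. So events must contain only a $1-\gamma$ fraction of the usual number of unlinked pairs. Such sets of size $s$ exist up to the point where $s(1-p)I(1-\gamma)=\log n$.

Most of our work goes into showing that this bound is attained. Finding such sets is not enough, because stability requires each host to meet each of her guests at rate *exactly* $1$.

**Related Work.** The game, the description of best responses by nested events, and the restriction on local bridges are due to [4]. We reprove the parts we need, since we work with an arbitrary fixed $b>0$. Fershtman and Persitz [7] study a different strategic affiliation model, in which agents buy club memberships. We know of no earlier study of the supportability of $G(n,p)$.

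An event configuration is a weighted set representation of a graph. Such representations of random graphs were studied by Bollobás, Erdős, Spencer and West [3] and Frieze and Reed [8] for clique covers, by Eaton and Grable [6] when adjacency requires several common sets, and by Scheinerman and Trenk [11] in the fractional setting. Our negative results adapt the counting idea behind their lower bounds. The function $I$ also appears in the work of Kang and McDiarmid [10] on sparse induced subgraphs.

For the construction, we truncate a likelihood ratio on all subsets, a device from planted detection problems (Butucea and Ingster [5], Arias-Castro and Verzelen [1]). Correcting approximate weights to exact ones is a standard strategy for fractional clique decompositions [2, 9]. Here the sets have size of order $\sqrt n$ and lie close to their existence threshold.

## 2 The Social Event Game

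We recall the model of [4]. Let $V$ be a set of $n$ agents. A strategy of $v$ is a finite list of *events* $P\subseteq V$, each with a rate $r_P>0$. A profile of strategies is an *event configuration*. We write $R_v$ for the total rate of the events of $v$, and call the other agents who appear in them her *invitees*.

Let $M^w_{u,v}$ be the total rate of the events of $w$ that contain both $u$ and $v$. The *meeting rate* is $M_{u,v}=\sum_wM^w_{u,v}$. The network of the configuration joins $u\ne v$ when $M_{u,v}\ge1$, and $N_v$ is the neighborhood of $v$ in it.

**Utility Model.** After dividing by $c$ and setting $\gamma=a/c$ and $\beta=b/c$, the utility of $v$ is
$$\gamma|N_v|-\sum_{P\text{ held by }v}r_P\big(|P\setminus\{v\}|+\beta\big).$$
Throughout, $0<\gamma<1$ and $\beta>0$ are fixed, except that $\beta=0$ in Fact 3.4.

**Stability.** A configuration is *stable* if it is a Nash equilibrium, and a graph is *supportable* if it is the network of a stable configuration.

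**Notation.** We write $q=1-p$, and $\bar e(P)$ for the number of non-edges inside $P$. Logarithms are natural, and "whp" means with probability tending to $1$. The symbols $\mathbb P,\mathbb E$ refer to the random graph, while $\Pr$ and $\langle\cdot\rangle$ denote probability and expectation for auxiliary random sets.

## 3 Conditions for Stability

Fix the strategies of all agents but $v$, and let $E_{v,u}=1-\sum_{w\ne v}M^w_{u,v}$. Agents with $E_{v,u}\le0$ are linked to $v$ for free. Linking to a set $S$ of the remaining agents requires $M^v_{u,v}\ge E_{v,u}$ for all $u\in S$, and so costs at least
$$\sum_{u\in S}E_{v,u}+\beta\max_{u\in S}E_{v,u},$$
where an empty maximum is $0$. Nested events attain this bound. Hence the best responses of $v$ are the strategies that attain it for a set $S$ maximizing
$$\Phi_v(S)=\sum_{u\in S}(\gamma-E_{v,u})-\beta\max_{u\in S}E_{v,u}.$$

**Theorem 3.1.** *In a stable configuration, the following hold for every $v$.*

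1. *Every event of $v$ contains $v$ and lies in $N_v\cup\{v\}$. If $R_v>0$, some neighbor of $v$ attends all of them.*
2. *$R_v<\gamma$.*
3. *$M_{u,v}<1-R_v$ for every non-neighbor $u$.*
4. *$\sum_u\big(M_{u,v}-(1-\gamma)\big)^+\le\beta\gamma$, where $u$ ranges over the non-neighbors of $v$.*

*Proof.* Equality in the cost bound forces $S$ to be the set of invitees, with $M^v_{u,v}=E_{v,u}$ for $u\in S$ and $R_v=\max_{u\in S}E_{v,u}$. This gives part 1.

If $R_v\ge\gamma$, remove from $S$ all $u$ with $E_{v,u}=R_v$. This deletes only nonpositive terms and lowers the maximum, so it increases $\Phi_v$. This gives part 2.

A non-neighbor has $E_{v,u}=1-M_{u,v}$. If this is at most $R_v$, adding $u$ to $S$ increases $\Phi_v$, which gives part 3. Finally, add to $S$ all non-neighbors with $E_{v,u}<\gamma$. The sum in $\Phi_v$ rises by the left side of part 4, and the maximum rises by at most $\gamma$. ∎

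In particular, summing over the events of all agents, and for any set $U$ of non-edges,
$$\sum_Pr_P\le\gamma n,\qquad \sum_{uv\in U}M_{u,v}\le(1-\gamma)|U|+\beta n.\tag{1}$$

A *local bridge* is an edge that lies in no triangle.

**Corollary 3.2** ([4]). *No vertex of a supportable graph lies in two local bridges.*

*Proof.* If $uv$ is a local bridge, no third agent invites both $u$ and $v$, so $M^u_{u,v}\ge1-R_v>0$. Thus some neighbor $w$ of $u$ attends all events of $u$. If $w\ne v$, then $M_{w,v}\ge1-R_v$, and part 3 makes $w$ a common neighbor. So $v=w$. The same $w$ serves for every local bridge at $u$. ∎

Our construction uses the following sufficient condition.

**Fact 3.3.** *Let $0<R<\gamma$ and $m(\gamma-R)\ge\beta R$. Suppose that every $v$ has $R_v=R$, that $v$ and at least $m$ others attend all her events, and that $M_{u,v}=1$ for each invitee $u$ of $v$. If every non-edge has meeting rate at most $1-\gamma$, then the configuration is stable.*

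*Proof.* Let $S$ be the set of invitees of $v$. For $u\in S$ we have $E_{v,u}=M^v_{u,v}\le R$, so $v$ attains the cost bound for $S$. Her other neighbors are free. Non-neighbors have $E_{v,u}\ge\gamma$, so including them never increases $\Phi_v$.

It remains to consider $S'\subseteq S$. If $S'$ contains an agent with $E_{v,u}=R$, then $\Phi_v(S')\le\Phi_v(S)$, as only positive terms are lost. Otherwise $\Phi_v(S)-\Phi_v(S')\ge m(\gamma-R)-\beta R\ge0$. ∎

Without a fixed cost, the bound $R_v<\gamma$ fails and the picture changes.

**Fact 3.4.** *Suppose $\beta=0$. Fix $\varepsilon>0$ and an integer $k\ge\max\{3,1/\gamma\}$. If $p\ge n^{-2/(k+1)+\varepsilon}$, then $G(n,p)$ is whp supportable.*

This and the other deferred proofs are in Appendix A.

## 4 Obstructions to Supportability

**Theorem 4.1.** *Fix $\varepsilon>0$. If $n^{-3/2}\ll p\le1-(\kappa_\gamma+\varepsilon)\log n/\sqrt n$, then $G(n,p)$ is whp not supportable.*

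The theorem is the combination of Fact 4.2, Corollary 4.4 and Theorem 4.6, which treat three ranges of $p$.

*Remark 4.1.* The lower bound on $p$ cannot be dropped. If $p\ll n^{-3/2}$, the edges whp form a matching. When $2\gamma\ge1+\beta$, this is supported by letting partners invite each other at rate $1/2$.

### 4.1 Sparse Networks

**Fact 4.2.** *For fixed $C$ and $n^{-3/2}\ll p\le C/\sqrt n$, the graph $G(n,p)$ is whp not supportable.*

*Proof.* We find two local bridges at one vertex. Suppose $p\le n^{-3/4}$. The number of two-edge paths has mean $\Theta(n^3p^2)\to\infty$ and variance $O(n^3p^2+n^4p^3)$, so it is concentrated. The expected number having an edge in a triangle is smaller by a factor $O(p+np^2)=o(1)$.

If $p>n^{-3/4}$, a fixed vertex whp has degree $d\sim np\to\infty$. Its neighborhood spans a copy of $G(d,p)$ with $dp=O(1)$, which whp has at least two isolated vertices. ∎

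### 4.2 Communities in Supportable Networks

Given a graph and $0<p<1$, assign the *score* $q$ to each edge and $-(1+\gamma)p$ to each non-edge. For a set $U$ of pairs, let $f(U)$ be its total score, and let $U[P]$ consist of its pairs inside $P$.

**Theorem 4.3.** *Consider a stable configuration and a set $U$ of pairs containing $e_U$ edges and $\bar e_U$ non-edges of its network. If*
$$\Gamma=qe_U-(1-\gamma^2)p\,\bar e_U-2\beta pn$$
*is positive, then some event $P$ satisfies $f(U[P])\ge\Gamma/(\gamma n)$.*

*Proof.* In $\sum_Pr_Pf(U[P])$, the score of each pair of $U$ is multiplied by its meeting rate. Edges have rate at least $1$, so by (1) the sum is at least $\Gamma$. Also $\sum_Pr_P\le\gamma n$. ∎

*Remark 4.2.* Take $U$ to be all pairs and $p$ to be the edge density, assumed bounded away from $0$ and $1$. We obtain an event of score at least $(1-o(1))\gamma pqn/2$. It has $\Omega(\sqrt n)$ members, and its ratio of edges to non-edges exceeds that of the whole network by a factor of at least $1+\gamma$.

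In $G(n,p)$ the scores are independent and bounded by $2$ in absolute value, with mean $-\gamma pq$ and second moment at most $4pq$. Put $\nu=\gamma^2pq/16$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the score $Y$ of a pair satisfies $\mathbb Ee^{\gamma Y/8}\le e^{-\nu}$. Hence, for every fixed set $W$ of pairs and every real $x$,
$$\mathbb P\big(f(W)\ge x\big)\le\exp\big(-\gamma x/8-\nu|W|\big).\tag{2}$$
We write $x_0=\gamma pqn/3$, so that $\gamma x_0/8=2\nu n/3$.

**Corollary 4.4.** *There is $C=C(\gamma)$ such that $G(n,p)$ is whp not supportable for $C/\sqrt n\le p\le1-n^{-1/4}$.*

*Proof.* Whp all degrees are at most $2np$, and the numbers of edges and non-edges are asymptotic to their means. If such a graph is supportable, Theorems 3.1 and 4.3 give a vertex $w$ and a set $Q\subseteq N_w$ such that the pairs inside $Q\cup\{w\}$ have score at least $x_0$.

Fix $w$ and condition on $N_w$, of size $d\le2np$. If $|Q|=s$, the pairs inside $Q$ must have score at least $x_0-qs$. By (2), this has probability at most $\exp(-2\nu n/3+s-\nu s^2/2)$. With $\zeta=\nu/(6p)=\gamma^2q/96$, the number of choices of $Q$ is
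$$\binom ds\le e^{\zeta d}\zeta^{-s}\le e^{\nu n/3}\zeta^{-s}.$$
Maximizing the resulting quadratic in $s$, we bound the total probability over $w$ and $s$ by
$$n^2\exp\Big(-\frac{\nu n}3+\frac{\log^2(e/\zeta)}{2\nu}\Big).$$

We claim that $\log^2(e/\zeta)\le\nu^2n/3$. For $p\le1/2$ the left side is bounded in terms of $\gamma$, so this holds when $C$ is large. For $p>1/2$ the two sides are $O(\log^2n)$ and $\Omega(\sqrt n)$. The probability is therefore at most $n^2e^{-\nu n/6}=o(1)$. ∎

Applying Theorem 4.3 repeatedly gives a robust statement.

**Theorem 4.5.** *For fixed $0<p<1$ there is $\delta>0$ such that, for large $n$, with probability at least $1-e^{-\delta n^2}$ the graph $G(n,p)$ differs from every supportable graph on $V$ in more than $\delta n^2$ pairs.*

### 4.3 Event Size and Missing Links

For $0<\theta<1$, define
$$z=1-(1-\theta)q,\qquad \phi(P)=\theta^{\bar e(P)}z^{-\binom{|P|}2}.\tag{3}$$
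Then $\mathbb E\phi(P)=1$. This quantity governs both sides of the threshold.

**Theorem 4.6.** *Fix $\varepsilon>0$. If $(\kappa_\gamma+\varepsilon)\log n/\sqrt n\le q\le n^{-1/4}$, then $G(n,p)$ is whp not supportable.*

*Proof.* Take $\theta=1-\gamma$. By Markov's inequality and a union bound, whp $\phi(P)\le n^2\binom n{|P|}$ for all $P$. We have $\binom ns\le e^{\sqrt n}n^{s/2}$ and $\log(1/z)\ge\gamma q$. So whp every $P$ satisfies
$$\gamma q\binom{|P|}2+\bar e(P)\log\theta\le\frac{|P|-1}2\log n+2\sqrt n.\tag{4}$$
Also, whp $\bar e(V)\sim qn^2/2$.

Suppose that a stable configuration supports such a graph, and define $\mu$ by
$$\sum_Pr_P\binom{|P|}2=\sum_{uv}M_{u,v}=\frac{\mu n^2}2.$$
Almost all pairs are edges, so $\mu\ge1-o(1)$. By (1) and the Cauchy–Schwarz inequality,
$$\sum_Pr_P\,\bar e(P)\le(\theta+o(1))\frac{qn^2}2,\qquad \sum_Pr_P(|P|-1)\le\sqrt{\gamma n\cdot\mu n^2}.$$
Multiply (4) by $r_P$, sum over the events, and divide by $\frac12\mu n^{3/2}\log n$. This gives
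$$\frac{q\sqrt n}{\log n}\Big(\gamma+\frac{\theta\log\theta}\mu-o(1)\Big)\le\sqrt{\frac\gamma\mu}+o(1).$$
Since $\theta\log\theta<0$, the bracket is at least $I(1-\gamma)-o(1)$. Hence $q\sqrt n/\log n\le\kappa_\gamma+o(1)$, a contradiction. ∎

## 5 Supportable Random Graphs

We now show that the constant in Theorem 4.1 is best possible.

**Theorem 5.1.** *Fix $0<K<\kappa_\gamma$. If $q\le K\log n/\sqrt n$, then $G(n,p)$ is whp supportable.*

We need two random guest lists. The first brings each pair together at nearly the right rate.

**Theorem 5.2.** *Fix $0<\theta<1$ and $\sigma,K>0$ with $\sigma KI(\theta)<1$, and let $q\le K\log n/\sqrt n$. Whp $G(n,p)$ admits a random set $S\subseteq V$ such that, uniformly over all $A\subseteq V$ with $|A|\le3$,*
$$\Pr(A\subseteq S)=\big(1+O(n^{-2/5})\big)\Big(\frac\sigma{\sqrt n}\Big)^{|A|}\theta^{\bar e(A)}.$$

The second repairs the errors of the first. Given a partition of $V$ into $k$ classes, call a pair *cross* if its ends lie in different classes, and *internal* otherwise.

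**Fact 5.3.** *Fix $k\ge2$ and $\lambda>0$, let $n$ be large, and put $\rho=\lambda/\sqrt n$. For any numbers $Z_{uv}$ on the cross pairs with $|Z_{uv}|\le n^{-1/3}$, there is a random set $T_Z$ such that*
$$\Pr(u\in T_Z)=\frac{2\rho}k+O(n^{-10}),\qquad \Pr(u,v\in T_Z)=\frac{\rho^2(1+Z_{uv})}{\binom k2}+O(n^{-10})$$
*for all vertices $u$ and cross pairs $uv$, uniformly in $Z$. Internal pairs satisfy $\Pr(u,v\in T_Z)\le4\rho^2$.*

This list cannot repair internal pairs. Hosts will therefore invite only across classes, so that internal pairs need satisfy only inequalities.

*Proof of Theorem 5.1.* Since $K<\kappa_\gamma$, we can choose $\sigma>\gamma^{-1/2}$ and $0<\theta<1-\gamma$ with $\sigma KI(\theta)<1$. Choose $R<\gamma$ with $R\sigma^2>1$, and an integer $m$ with $m(\gamma-R)\ge\beta R$. Then choose an integer $k\ge4m$ large enough, and $\eta>0$ small enough, that
$$R\sigma^2\,\frac{k-2}k>1,\quad R<1-\eta,\quad(1-\eta)\frac{k-1}{k-2}>1,\quad\theta\,\frac{k-1}{k-2}+4k^2\eta<1-\gamma.\tag{5}$$
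Define $\alpha\in(0,1)$, $\alpha'$ and $\lambda$ by
$$\alpha R\sigma^2\,\frac{k-2}k=1-\eta,\qquad\alpha'=\frac{1-\alpha}2,\qquad\alpha'R\lambda^2\,\frac{k-2}k=\eta\binom k2.\tag{6}$$

Whp the graph admits the set $S$ of Theorem 5.2, and every vertex has at most $\sqrt n\log^2n$ non-neighbors. Fix such a graph, and partition $V$ into $k$ classes as equally as possible.

**Step 1: Choosing regular guests.** We give each $w$ a clique $B_w\ni w$ of size $m+1$, all of whose pairs are cross. Build these cliques one at a time, starting from $\{w\}$ and adding guests one by one. We exclude a candidate if she:

- shares a class with a current member (at most $n/4+m$ agents);
- is non-adjacent to a current member ($o(n)$ agents);
- lies in an earlier clique with a current member ($O(1)$ agents); or
- has already been added as a guest $2m$ times (at most $n/2$ agents).

A candidate always remains. Each agent lies in at most $2m+1$ of the cliques, and each pair in at most one. Call a pair *special* if it lies in some $B_w$.

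**Step 2: Thinning the special pairs.** A special pair will meet at rate $R$ at the events of a single host, so it must meet less often elsewhere. Mark each special pair independently with probability $R/(1-\eta)$. Obtain $S'$ from $S$ by deleting both ends of every marked pair contained in $S$.

A pair $uv\subseteq S$ can be affected by a different special pair only if $S$ also contains one of $O(1)$ specified vertices. By Theorem 5.2 for triples, this event has probability $O(n^{-3/2})$. Therefore
$$\Pr(u,v\in S')=\big(1+O(n^{-2/5})\big)\frac{\sigma^2}n\times\begin{cases}1-R/(1-\eta)&\text{for special pairs},\\1&\text{for other edges},\\\theta&\text{for non-edges}.\end{cases}\tag{7}$$

**Step 3: Holding the events.** Given $Z$ as in Fact 5.3, let $T$ be the following mixture. With probability $\alpha$ it is $S'$, and with probability $\alpha'$ it is $T_Z$. Each set of size $1$ or $2$ receives a reserve mass $n^{-3}$. The remaining mass, which is $\alpha'-o(1)$, goes to the empty set.

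Let $C_w$ consist of the neighbors of $w$ outside her class and outside $B_w$. For each $Y\subseteq V$ of positive probability, agent $w$ holds the event
$$B_w\cup(Y\cap C_w)\quad\text{at rate }R\Pr(T=Y).$$
Write $h_{uv}=|\{w:u,v\in C_w\}|$ and $g_{u,v}=|\{w:u\in B_w,\ v\in C_w\}|\le2m+1$. Then
$$M_{u,v}=R\Big(\mathbf 1\{uv\text{ special}\}+h_{uv}\Pr(u,v\in T)+g_{u,v}\Pr(v\in T)+g_{v,u}\Pr(u\in T)\Big).\tag{8}$$

The last two terms are $O(n^{-1/2})$. Up to an error $O(\sqrt n\log^2n)$, the number $h_{uv}$ is $n(k-2)/k$ for cross pairs and $n(k-1)/k$ for internal pairs. By (6), $T_Z$ contributes at most $4k^2\eta$ to the term $Rh_{uv}\Pr(u,v\in T)$. So (5)–(8) give, for large $n$ and every admissible $Z$,
$$
\begin{aligned}
M_{u,v}&\ge(1-\eta)\tfrac{k-1}{k-2}-o(1)>1&&\text{for internal edges},\\
M_{u,v}&\le\theta\,\tfrac{k-1}{k-2}+4k^2\eta+o(1)<1-\gamma&&\text{for non-edges}.
\end{aligned}\tag{9}
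$$

**Step 4: Making the cross edges exact.** Let $M^0$ denote the meeting rates when $Z=0$. On a cross edge, $T_0$ contributes $\eta$, while $S'$ and the indicator in (8) together contribute $1-\eta$, each up to $O(n^{-2/5})$. Hence $M^0_{u,v}=1+O(n^{-2/5})$. For general $Z$, Fact 5.3 and (8) give, on cross pairs,
$$M_{u,v}=M^0_{u,v}+\eta_{uv}Z_{uv}+O(n^{-9}),\qquad\eta_{uv}=\frac{Rh_{uv}\alpha'\lambda^2}{n\binom k2}=\eta+o(1).$$
Choose $Z_{uv}=(1-M^0_{u,v})/\eta_{uv}$ on cross edges and $Z_{uv}=0$ on cross non-edges. This is admissible because $n^{-2/5}=o(n^{-1/3})$. Every cross edge now has meeting rate $1+O(n^{-9})$.

For each cross edge put $\delta_{uv}=(1-M_{u,v})/(Rh_{uv})=O(n^{-10})$. In the law of $T$, add $\delta_{uv}$ to the masses of $\{u,v\}$ and $\emptyset$, and subtract it from those of $\{u\}$ and $\{v\}$. This raises $\Pr(u,v\in T)$ by $\delta_{uv}$. It preserves the total mass and all other inclusion probabilities of vertices and pairs. After all these changes the masses are still nonnegative, thanks to the reserve. By (8), every cross edge has meeting rate exactly $1$, and (9) still holds.

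**Step 5: Checking stability.** By Step 4 and (9), the network of the configuration is the given graph. Each $w$ has total rate $R$, and all of $B_w$ attends each of her events. Every invitee of $w$ is joined to her by a cross edge, so they meet at rate $1$. Non-edges have rate below $1-\gamma$. Fact 3.3 completes the proof. ∎

## 6 Future Directions

We have located the threshold for $1-p$ to first order. The width of the transition is open, as is whether $b$ appears in a lower-order term.

By Theorem 4.5 with $p=1/2$, supportable graphs form a fraction $e^{-\Theta(n^2)}$ of all graphs. It would be interesting to find the constant in the exponent and to describe a uniformly random supportable network.

Our equilibria use guest lists that are nearly as large as their density allows, and the proof gives no efficient way to find them. Can a supporting configuration be computed in polynomial time all the way up to the threshold?

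## Appendix A

***Proof of Fact 3.4.*** Joos and Smith [9, Theorem 1.2] proved that, for fixed $k\ge3$ and $p\ge n^{-2/(k+1)+\varepsilon}$, whp the $k$-cliques of $G(n,p)$ admit nonnegative weights such that those containing any given edge sum to $1$. Let each member of each clique host it at rate $1/k$ times its weight.

Edges then have meeting rate $1$ and non-edges have rate $0$. Thus $E_{v,u}=M^v_{u,v}=1/k\le\gamma$ for neighbors, and $E_{v,u}=1>\gamma$ otherwise. With $\beta=0$, every agent maximizes $\Phi_v$ at the least possible cost. ∎

***Proof of Theorem 4.5.*** Let $\omega>0$ be a small constant. Outside an event of probability $e^{-\Omega(n^2)}$, the number of edges is within $\omega n^2$ of $p\binom n2$. Suppose such a graph is supportable. If $U$ omits fewer than $\omega n^2$ pairs, then
$$\Gamma\ge\gamma^2pq\binom n2-3\omega n^2-2\beta n\ge\gamma nx_0,$$
so Theorem 4.3 gives a set $P$ with $f(U[P])\ge x_0$.

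Start with $U$ equal to all pairs. Repeatedly choose such a set and remove its pairs from $U$, stopping once at least $\omega n^2$ pairs have been removed. We obtain sets $P_1,\dots,P_j$ whose pairs form a set $W$ with $|W|\ge\omega n^2$ and $f(W)\ge jx_0$.

Each $P_i$ with $i<j$ has at most $2\sqrt\omega\,n$ vertices. For small $\omega$, there are at most $e^{\nu n/3}$ sets of this size. By (2), such a sequence exists with probability at most
$$\sum_{j\ge1}2^n\,e^{(j-1)\nu n/3}\,e^{-2j\nu n/3-\nu\omega n^2}=e^{-\Omega(n^2)}.$$
Hence $G(n,p)$ is supportable with probability at most $e^{-\delta_0n^2}$, for some $\delta_0>0$.

Each graph has at most $\exp(O(\delta\log(1/\delta))n^2)$ graphs within $\delta n^2$ edits of it. These edits multiply its probability by at most $\min\{p,q\}^{-\delta n^2}$. Taking $\delta$ small compared with $\delta_0$ proves the theorem. ∎

***Proof of Fact 5.3.*** Choose a uniformly random pair of classes $V_i,V_j$ with $i<j$. Let $U$ contain each vertex of $V_i$ independently with probability $\rho$. For $v\in V_j$ put
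$$\zeta_v=\sum_{u\in V_i}Z_{uv}\,\frac{\mathbf 1\{u\in U\}-\rho}{1-\rho}.$$
Given the classes, $\langle\zeta_v\rangle=0$ and $\langle\mathbf 1\{u\in U\}\zeta_v\rangle=\rho Z_{uv}$. The summands are independent and $O(n^{-1/3})$, with total variance $O(n^{-1/6})$. By Bernstein's inequality, $\Pr(|\zeta_v|>1)\le\exp(-\Omega(n^{1/6}))$.

Let $\hat\zeta_v$ be the point of $[-1,1]$ nearest to $\zeta_v$. Since $|\zeta_v|\le n$, we have $\langle|\zeta_v-\hat\zeta_v|\rangle=O(n^{-10})$. Form $T_Z$ by adding to $U$ each $v\in V_j$ with probability $\rho(1+\hat\zeta_v)$, independently given $U$.

Conditionally on the classes, and up to errors $O(n^{-10})$, each vertex of $V_i\cup V_j$ is included with probability $\rho$, and each pair in $V_i\times V_j$ with probability $\rho^2(1+Z_{uv})$. An internal pair is included with probability at most $(2\rho)^2$. Averaging over the classes gives the result. ∎

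***Proof of Theorem 5.2.*** Choose $\sigma<\sigma_1<\sigma_2$ and $\delta>0$ with $\sigma_2KI(\theta)<1-\delta$. With $z$ and $\phi$ as in (3), put
$$\rho=\frac{\sigma_1}{\sqrt n},\qquad s=\sigma_2\sqrt n,\qquad t=\sqrt n\,(\log n)^{3/4},\qquad q^*=\frac{\theta q}z.$$
For each pair $e$ let $y_e=\phi(e)-1$. These variables are independent with mean zero, and for large $n$ they satisfy $|y_e|\le1$ and $\mathbb Ey_e^2\le q$.

Let $\mathbb P^*$ be the law of $G(n,1-q^*)$. On the pairs inside $P$, its density with respect to $\mathbb P$ is $\phi(P)=\prod_{e\subseteq P}(1+y_e)$. Call $P$ *good* if $|P|\le s$ and
$$\bar e(Q)\ge q^*\binom{|Q|}2-t\quad\text{for all }Q\subseteq P.$$

Let $\Pi$ contain each vertex independently with probability $\rho$. For $|A|\le3$ and $P\supseteq A$, write $\phi_A(P)=\phi(P)/\phi(A)$, and define
$$X_A=\big\langle\phi_A(A\cup\Pi)\,\mathbf 1\{A\cup\Pi\text{ good}\}\big\rangle,\qquad\xi=\rho^2\sum_ey_e,\qquad\xi_u=\rho\sum_{v\ne u}y_{uv}.$$
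By Bernstein's inequality, whp $|\xi|$ and all $|\xi_u|$ are at most $n^{-1/5}$. We will show that whp, for all $|A|\le3$,
$$X_A=1+\xi+\sum_{u\in A}\xi_u+O(n^{-2/5}).\tag{10}$$

This suffices. Let $S_0$ have law proportional to $\Pr(\Pi=P)\,\phi(P)\mathbf 1\{P\text{ good}\}$. Then
$$\Pr(A\subseteq S_0)=\rho^{|A|}\phi(A)\frac{X_A}{X_\emptyset}=\big(1+O(n^{-2/5})\big)\,\rho^{|A|}\,\theta^{\bar e(A)}\prod_{u\in A}(1+\xi_u).$$
Keeping each $u\in S_0$ independently with probability $\sigma/(\sigma_1(1+\xi_u))<1$ yields the required $S$.

To prove (10), expand $\phi_A(P)=\sum_Hy_H$. Here $y_H=\prod_{e\in H}y_e$, and $H$ ranges over sets of pairs that lie inside $P$ but not inside $A$. Let $\psi_A(P)$ be the part of this sum with $|H|\le10$, so that $|\psi_A(P)|\le n^{20}$.

**Step 1: The terms of low degree.** Let $v(H)$ be the number of vertices outside $A$ covered by $H$. Then
$$\langle\psi_A(A\cup\Pi)\rangle=\sum_{|H|\le10}\rho^{v(H)}y_H.$$
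Given the bounds on the $\xi_u$, the terms with $|H|\le1$ sum to $1+\xi+\sum_{u\in A}\xi_u+O(\rho)$. Let $W_A$ be the sum of the other terms.

Expand $\mathbb EW_A^{40}$ over tuples $(H_1,\dots,H_{40})$. Let $m_e$ count the $H_i$ containing the pair $e$, and let $m_x$ count those covering the vertex $x\notin A$. A tuple contributes only if $m_e\ge2$ for every pair that occurs. In that case $m_x\ge2$ for every vertex $x\notin A$ that occurs.

Up to relabeling the vertices outside $A$, there are $O(1)$ types of tuple. A type with $j$ such vertices and $l$ distinct pairs contributes at most
$$n^j\rho^{\sum_xm_x}q^l\le n^{-L/2+o(1)},\qquad L=l+\sum_x(m_x-2).$$
We can write
$$L=\sum_{i=1}^{40}\Big(\sum_{e\in H_i}\frac1{m_e}+\sum_{x\notin A\text{ covered by }H_i}\Big(1-\frac2{m_x}\Big)\Big),$$
and all terms are nonnegative. In each $H_i$, choose distinct pairs $e,e'$ with $m_e\ge m_{e'}$, and an end $x\notin A$ of $e$. Since $m_x\ge m_e$, these three terms sum to at least $1$. Hence $L\ge40$ and $\mathbb EW_A^{40}\le n^{-20+o(1)}$. By Markov's inequality,
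$$\mathbb P\big(|W_A|>n^{-2/5}\big)\le n^{-4+o(1)}.\tag{11}$$

**Step 2: The remainder.** Put $\Delta(P)=\phi_A(P)\mathbf 1\{P\text{ good}\}-\psi_A(P)$ if $|P|\le s$, and $\Delta(P)=0$ otherwise. Since $\Pr(|A\cup\Pi|>s)=e^{-\Omega(\sqrt n)}$,
$$X_A-\langle\psi_A(A\cup\Pi)\rangle=\langle\Delta(A\cup\Pi)\rangle+O(n^{-1}).$$
The second moment of $\langle\Delta(A\cup\Pi)\rangle$ is the average of $\mathbb E[\Delta(P)\Delta(P')]$ over independent copies $P,P'$ of $A\cup\Pi$.

Fix $P,P'$ of size at most $s$, and let $Q=P\cap P'$ and $j=|Q|$. Given the induced graph $G[Q]$, the variables $\Delta(P)$ and $\Delta(P')$ are independent, and
$$D_P:=\mathbb E\big[\Delta(P)\mid G[Q]\big]=\phi_A(Q)\,\mathbb P^*\big(P\text{ good}\mid G[Q]\big)-\psi_A(Q).$$
By the Cauchy–Schwarz inequality, it is enough to bound $\mathbb ED_P^2$ in terms of $j$.

**Case 1: $j\le\log n$.** Let $Q'\subseteq P$. Under $\mathbb P^*$, the number of non-edges inside $Q'$ but not inside $Q$ is binomial and independent of $G[Q]$. Its mean is $O(\sqrt n\log n)$ and is at least $q^*\binom{|Q'|}2-\log^2n$. By Chernoff's bound, it falls $t/2$ below its mean with probability $\exp(-\Omega(\sqrt{n\log n}))$.

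There are at most $2^s$ sets $Q'$, so $\mathbb P^*(P\text{ good}\mid G[Q])\ge1-e^{-\sqrt n}$. Also $\phi_A(Q)\le z^{-\log^2n}\le2$. Thus $D_P=\phi_A(Q)-\psi_A(Q)+O(e^{-\sqrt n})$. The $y_H$ are orthogonal, so
$$\mathbb ED_P^2\le2\sum_{l\ge11}(q\log^2n)^l+O(e^{-2\sqrt n})=O(n^{-5}).$$

**Case 2: $\log n<j\le s$.** We claim that $\phi_A(Q)\le j^{(1-\delta)j}$ whenever $\mathbb P^*(P\text{ good}\mid G[Q])>0$.

If $j\le\sqrt n/(\log n)^{1/8}$, then $qj/\log j=o(1)$ uniformly, so $\log\phi(Q)\le qj^2=o(j\log j)$. For larger $j$, we have $\log j\sim\frac12\log n$ and $t=o(j\log j)$. Goodness requires $\bar e(Q)\ge q^*\binom j2-t$, and $\log(1/z)+q^*\log\theta=qI(\theta)+O(q^2)$. Therefore
$$\log\phi(Q)\le(I(\theta)+o(1))\frac{qj^2}2+O(t)\le\big(\sigma_2KI(\theta)+o(1)\big)\,j\log j.$$
Since $\phi(A)\ge\theta^3$, the claim follows in both ranges. Using $\mathbb E\phi_A(Q)=1$, we obtain
$$\mathbb ED_P^2\le2j^{(1-\delta)j}+2n^{40}.$$

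Now $|Q\setminus A|$ is binomial with mean at most $n\rho^2=\sigma_1^2$. So for $j>\log n$,
$$\Pr(|Q|=j)\le\frac{\sigma_1^{2(j-|A|)}}{(j-|A|)!}\le j^{-(1-\delta/2)j}.$$
The total contribution of Case 2 is therefore smaller than every fixed power of $1/n$.

Together, the two cases give $\mathbb E\big[\langle\Delta(A\cup\Pi)\rangle^2\big]=O(n^{-5})$. Hence $|\langle\Delta(A\cup\Pi)\rangle|$ exceeds $n^{-2/5}$ with probability $O(n^{-4})$. Combining this with (11) and taking a union bound over the $O(n^3)$ sets $A$ proves (10). ∎
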